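# How Far Can an Activation Function Stabilize a Skew-Symmetric Recurrent Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Recurrent Neural Networks (RNNs) with skew-symmetric weights, integrated by the forward Euler method. Simulations have suggested that odd, bounded activation functions mitigate the instability of this method, and we determine how far the effect can go. For the hyperbolic tangent and similar functions, every nonstationary orbit of every such network grows at least like $\sqrt k$ in $k$ steps. This exponent is sharp. We then break the barrier with activations that decay like $|a|^{-\gamma}$. Block-diagonal networks have divergent orbits for $\gamma<1/3$, but oscillate with bounded amplitude, at every step size, for $1/3<\gamma\le1$. All networks of rank two are stabilized exactly when $1/2\le\gamma\le1$, and this fails in rank four. For the activation $a/(1+a^2)$ and small steps, the discretization gives the two-neuron network a closed invariant curve that attracts every nonstationary orbit.

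## 1 Introduction

A recurrent model that runs on an endless stream should keep moving when its input is removed. Casoni, Guidi, Betti, Melacci and Gori [1] call this ability *perpetual generation*. They propose to obtain it from $\dot x=\sigma(Ax)$, with $A$ skew-symmetric and $\sigma$ odd, bounded and continuous. For $\sigma=\tanh$ and block-diagonal $A$, they prove that each block moves on a closed curve. Their simulations also indicate that the nonlinearity reduces the drift of the forward Euler method, and that adding neurons reduces it further.

The Euler recursion is the network that is actually run, so its behavior decides whether generation is perpetual. We ask how much stability can be gained by choosing the weights, the width and the activation, without changing the recursion.

**Contributions.** (*i*) For tanh-like activations, no choice of width, weights, step size or nonstationary initial state gives growth slower than $\sqrt k$. (*ii*) We find sharp stability thresholds in the family

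$$\sigma_\gamma(a)=\frac{a}{(1+a^2)^{(1+\gamma)/2}},\qquad\gamma\ge0,$$

whose members all satisfy the hypotheses of [1]. (*iii*) We obtain an attracting limit cycle, which the continuous-time model cannot have.

The following summary holds at every step size. Stability is defined in Section 2.

| Activation | Block-diagonal networks of [1] | Rank-two networks of any width |
|---|---|---|
| tanh, hardtanh, $\sigma_0$ | growth $\Theta(\sqrt k)$ | all unstable, as in every rank |
| $0<\gamma<1/3$ | large orbits grow like $k^{1/(2+2\gamma)}$ | all unstable |
| $1/3<\gamma<1/2$ | stable | wide rings are unstable |
| $1/2\le\gamma\le1$ | stable | all stable |
| $\gamma>1$ | some orbits escape linearly | not all stable |

## 2 Discrete State Space Dynamics

**Overview of related dynamics.** The usual remedies for the instability of skew-symmetric networks are damping and symplectic integration [2, 3]. Both change the recursion.

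With a monotone activation, the unchanged recursion also describes learning in zero-sum games. Bailey and Piliouras showed that its energy is nondecreasing and that orbits move away from equilibrium [4, 5]. For gradient descent in $2\times2$ games, the counterpart of two hardtanh neurons, they proved a square-root upper bound and exhibited one orbit attaining it [6]. The upper bound extends to a class of larger games with large steps [7]. Faster growth occurs for fictitious play in specially constructed games [8, 9]. These lower bounds concern particular instances, whereas ours holds for every matrix and every nonstationary orbit.

Non-monotone neurons have been used in associative memories [10], and discretization is known to create invariant curves [11]. We are not aware of earlier results on the thresholds found here.

**The Euler network.** Let $A=-A^\top$ be a nonzero real $n\times n$ matrix, let $\tau>0$, and let $\sigma$ act componentwise. We consider

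$$x_{k+1}=x_k+\tau\sigma(Ax_k).$$

The preactivations $y_k=Ax_k$ and activations $u_k=\sigma(y_k)$ satisfy

$$y_{k+1}=y_k+\tau Au_k. \tag{1}$$

All our activations have $a\sigma(a)>0$ for $a\ne0$. Since $(Ax,\sigma(Ax))=-(x,A\sigma(Ax))$, the only fixed point of (1) in the range of $A$ is $0$. An orbit is *nonstationary* if $y_0\neq0$.

We call the network *stable* if there are $0<c<C$ such that every nonstationary orbit eventually satisfies $c\le\|y_k\|\le C$. Such an orbit neither diverges nor converges. When $A$ is invertible, this is equivalent to the same property for $x_k$.

Define

$$\Phi(a)=\int_0^a\sigma,\qquad H(y)=\sum_i\Phi(y_i).$$

The continuous flow conserves $H$. Because $(u_k,Au_k)=0$, the recursion satisfies

$$H(y_{k+1})-H(y_k)=\sum_i\int_{y_{k,i}}^{y_{k+1,i}}\bigl(\sigma(a)-u_{k,i}\bigr)\,da. \tag{2}$$

We write $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. *Block-diagonal* means $A=\operatorname{diag}(\omega_1J,\dots,\omega_dJ)$ with all $\omega_i\ne0$.

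## 3 Monotone Activation Functions

Call $\sigma$ *tanh-like* if it is odd, continuous and nondecreasing, tends to $1$ at $+\infty$, is strictly increasing where $|\sigma|<1$, and satisfies

$$\mu:=\int_0^\infty(1-\sigma)<\infty.$$

Examples are tanh, hardtanh, erf and $\sigma_0$. Every term of (2) is then nonnegative, and $|a|-\mu\le\Phi(a)\le|a|$.

A neuron that switches slowly generates little energy. One might therefore hope to couple many neurons so that all of them switch slowly. The next lemma excludes this, because its constant does not depend on the duration of the switch.

**Lemma 1.** *Fix $A$, $\tau$ and a tanh-like $\sigma$. For every $\varepsilon>0$ there is $\delta>0$ such that any solution $y_0,\dots,y_m$ of (1), of any length, with $H(y_m)-H(y_0)<\delta$ satisfies $\|u_k-u_0\|<\varepsilon$ for all $k\le m$.*

*Proof.* Otherwise there is a sequence of segments violating the conclusion, with energy gains tending to $0$ and with $u_0\to w\in[-1,1]^n$. All limits below are along this sequence.

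Put $v=Aw$ and $F=\{i:v_i\ne0\}$. Choose $0<\eta<\min(\varepsilon,1)/2$ such that $\|u-w\|<\eta$ implies $(Au)_i/v_i\ge1/2$ for all $i\in F$. Truncate each segment at the first index $m$ with $\|u_m-w\|\ge\eta$.

Fix $i\in F$. Before time $m$, the coordinate $y_{k,i}$ moves monotonically with steps of length at least $d=\tau|v_i|/2$. For each $\theta>0$, such a step starting in the compact set $\{|\sigma|\le1-\theta\}$ contributes at least a fixed positive amount to (2). Hence

$$\theta_i:=\max_{k<m}(1-|u_{k,i}|)\to0.$$

In particular $|w_i|=1$, and $u_{k,i}$ has the sign of $w_i$ for $k<m$. The numbers $|y_{k,i}|$, $k<m$, are thus $d$-separated. Since $\mu<\infty$, dominated convergence gives

$$\sum_{k<m}|u_{k,i}-w_i|\le\sum_{j\ge0}\min\{\theta_i,\,1-\sigma(jd)\}\to0. \tag{3}$$

Now use the Fenchel coupling [13]

$$\mathcal E(y)=\sum_i\Bigl[\Phi(y_i)-w_iy_i-\inf_a\bigl(\Phi(a)-w_ia\bigr)\Bigr].$$

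Along any sequence, $\mathcal E(y)\to0$ if and only if $\sigma(y)\to w$. Indeed, for $|w_i|<1$ the $i$-th term is convex and coercive, with unique zero $\sigma^{-1}(w_i)$. For $|w_i|=1$ it equals $\int_{w_iy_i}^\infty(1-\sigma)$.

By skew-symmetry,

$$\mathcal E(y_m)-\mathcal E(y_0)=H(y_m)-H(y_0)+\tau\sum_{k<m}(v,u_k-w).$$

The right side tends to $0$ by (3), and $\mathcal E(y_0)\to0$. Therefore $u_m\to w$, contrary to the choice of $m$. $\square$

**Theorem 1 (Square-root barrier).** *Let $\sigma$ be tanh-like. For every skew-symmetric $A$, every $\tau>0$ and every nonstationary orbit, there is $c>0$ such that $\|Ax_k\|\ge c\sqrt k$ for all $k$.*

*Proof.* Let $E_0=H(y_0)>0$. The function $H$ is convex and coercive with $H(0)=0$. So there is $b>0$ with $H(y)\ge b\|y\|$ whenever $H(y)\ge E_0$, and in particular along the orbit.

Let $\lambda$ be the least nonzero singular value of $A$. Write $y_k=A\xi$ with $\|\xi\|\le\|y_k\|/\lambda$. Then

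$$b\|y_k\|\le H(y_k)\le(y_k,u_k)=-(\xi,Au_k),$$

so $\|Au_k\|\ge\lambda b$.

Take $\delta\le E_0$ from Lemma 1 with $\varepsilon=\lambda b/(2\|A\|)$. Suppose that $H(y_k)=E$ and that the next $m$ steps gain less than $\delta$. Then

$$\tfrac12\tau m\lambda b\le\|y_{k+m}-y_k\|\le3E/b.$$

Thus the energy rises by $\delta$ within $O(E)$ steps, and it reaches $E_0+j\delta$ within $O(j^2)$ steps. Since $H(y)\le\|y\|_1$, the claim follows. $\square$

The networks of [1] already attain this exponent.

**Proposition 1.** *If $\sigma$ is tanh-like and $A$ is block-diagonal, then $\|x_k\|=O(\sqrt k)$.*

*Proof.* Consider one block and put $h=\tau|\omega|$. By (2), a step gains at most $h\|u_{k+1}-u_k\|_1$. At any time one coordinate has modulus $R\ge H/2$. During the next $m=\lfloor R/(2h)\rfloor$ steps it keeps its sign and has modulus at least $R/2$. Its activation therefore has total variation at most $m(1-\sigma(R/2))\le\mu/h$.

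Meanwhile the other coordinate is monotone, so its activation has total variation at most $2$. These $m$ steps gain at most $\mu+2h$. For large $H$, they increase $H^2$ by $O(H)=O(m)$. $\square$

**Remark 1.** Slow saturation does not give boundedness either. Let $\sigma$ be odd, bounded, nondecreasing and $\Lambda$-Lipschitz, with $a\sigma(a)>0$ for $a\neq0$. Then (2) is at least $\|u_{k+1}-u_k\|^2/(2\Lambda)$, so changing $u$ by $\varepsilon$ within $m$ steps gains at least $\varepsilon^2/(2\Lambda m)$. With this in place of Lemma 1, the proof of Theorem 1 gives $\|Ax_k\|\ge ck^{1/3}$.

## 4 Decaying Activation Functions

We now take $\sigma=\sigma_\gamma$, with $0<\gamma\le1$ unless stated otherwise. Put $p=1-\gamma$ and $\langle a\rangle=\sqrt{1+a^2}$. Then

$$\sigma'(a)=(1-\gamma a^2)\langle a\rangle^{-3-\gamma},\qquad|\sigma^{(j)}(a)|\le C_j\langle a\rangle^{-\gamma-j}.$$

### 4.1 Stability of networks of rank two

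A skew-symmetric matrix of rank two can be written as $A=LJL^\top$, where the rows $\ell_1,\dots,\ell_n$ of $L$ span $\mathbb R^2$. We discard zero rows, which correspond to disconnected neurons. With $z=JL^\top x$ we have $y=Lz$, and one step is

$$z^+=z+\tau J\nabla H(z),\qquad H(z)=\sum_j\Phi(\ell_j\cdot z). \tag{4}$$

The function $H$ is coercive because $\gamma\le1$.

Write $z=re_\theta$, with $e_\theta=(\cos\theta,\sin\theta)$, and let $\Delta$ denote a one-step increment. Fix any $\tau_0>0$. The estimates at large $r$ below are uniform in $0<\tau\le\tau_0$.

For $z\ne0$,

$$\det(z,z^+)=\tau\sum_jy_j\sigma(y_j)>0. \tag{5}$$

Thus $z^+\ne0$, and we can lift the angle so that $0<\Delta\theta<\pi$. For fixed $\tau$, (5) bounds $\Delta\theta$ away from zero on bounded subsets of $\mathbb R^2\setminus\{0\}$. For large $r$ it gives

$$\Delta\theta\asymp\tau r^{-1-\gamma}. \tag{6}$$

A ray is *critical* if some $\ell_j\cdot z$ vanishes on it. Surround the critical rays by disjoint sectors of small half-angle $\varepsilon_0$. Outside these sectors, Taylor's formula gives

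$$|\Delta H|\le C\tau r^{-2\gamma}\Delta\theta. \tag{7}$$

Inside a sector, the energy has much larger fluctuations that nearly cancel. We remove them with a modified energy, as in backward error analysis [12].

Let $e$ be the unit vector of the ray and put $q=Je\cdot z$. Write $H=S(q)+G(z)$, where $S$ collects the neurons that vanish on the ray. Define

$$s=S'(q),\qquad b=\partial_eG,\qquad V=H-\frac\tau2sb+\frac{\tau^2}{12}s'b^2.$$

**Lemma 2.** *In a sector, for large $r$, we have $\Delta q>0$ and*

$$-C\tau(s^2+r^{-2\gamma})\Delta\theta-R\ \le\ \Delta V\ \le\ \tau(-cs^2+Cr^{-2\gamma})\Delta\theta+R,$$

*where $R=C\tau r^{-3\gamma}\langle q\rangle^{-3}\Delta q$.*

*Proof.* Every neuron in $G$ has preactivation comparable to $r$ in modulus. Therefore

$$b\asymp r^{-\gamma},\quad-\partial_e^2G\asymp r^{-1-\gamma},\quad\|\nabla G\|\le Cr^{-\gamma},\quad\|\nabla^2G\|\le Cr^{-1-\gamma}.$$

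Moreover $\Delta z=\tau(-se+J\nabla G)$ and $\Delta q=\tau b$. The corrected trapezoidal rule and Taylor's formula give

$$\Delta S=\tau sb+\frac\tau2b\,\Delta s-\frac{\tau^2}{12}b^2\Delta s'+O\bigl((\Delta q)^4\langle q\rangle^{-3}\bigr),$$

$$\Delta G=-\tau sb+\tfrac12\nabla^2G(\tilde z)[\Delta z,\Delta z],$$

with $\tilde z\in[z,z^+]$. Consequently, up to an error bounded by $R$,

$$\Delta V=\tfrac12\nabla^2G(\tilde z)[\Delta z,\Delta z]-\frac\tau2s(q^+)\Delta b+\frac{\tau^2}{12}s'(q^+)\Delta(b^2).$$

Here $s(q^+)=s+O(\tau r^{-\gamma})$ and $\Delta b=-\tau s\,\partial_e^2G(\hat z)+O(\tau r^{-1-2\gamma})$ for some $\hat z\in[z,z^+]$. The right side therefore equals

$$\frac{\tau^2s^2}{2}\bigl(\partial_e^2G(\tilde z)+\partial_e^2G(\hat z)\bigr)+O\bigl(\tau^2r^{-1-\gamma}(|s|r^{-\gamma}+r^{-2\gamma})\bigr).$$

Apply $|s|r^{-\gamma}\le\eta s^2+r^{-2\gamma}/\eta$ with small $\eta$, and then (6). $\square$

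Since $q$ increases by bounded steps, the terms $R$ sum to $O(\tau\max r^{-3\gamma})$ over a passage through a sector. Also, $s$ and $V-H$ are bounded. Together with (7), this gives a constant $C_0$ such that

$$H\text{ varies by at most }C_0\text{ while }\theta\text{ increases by at most }3\pi. \tag{8}$$

If the orbit segment visits the disc where the large-$r$ estimates fail, we apply them between visits, since $H$ is bounded on that disc and on its image.

By (8), $\theta\to\infty$ on every nonzero orbit. Otherwise the orbit would be bounded, and $\Delta\theta$ would be bounded away from zero. Fix a direction $\theta_*$ outside the closed sectors. A *turn* runs from the first step past $\theta_*+2\pi m$ to the first step past $\theta_*+2\pi(m+1)$.

For $\gamma<1$, put

$$N(\theta)=\Bigl(\sum_j|\ell_j\cdot e_\theta|^p\Bigr)^{1/p},\qquad\mathcal J=\int_0^{2\pi}N^{-2}\,d\theta.$$

Stability will be decided by the sign of

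$$\mathcal I=\int_0^{2\pi}(N^2-N'^2)\,d\theta\quad(\gamma<1/2),\qquad\mathcal I=-\infty\quad(1/2\le\gamma\le1).$$

The integral converges because $N'=O(|t|^{-\gamma})$ at angular distance $t$ from a critical ray.

**Lemma 3.** *Consider a turn with initial energy $E$ and final energy $E^+$. Set $\rho=(pE)^{1/p}$ if $\gamma<1$, and $\rho=e^{E/n}$ if $\gamma=1$. As $E\to\infty$, uniformly in $\tau\le\tau_0$,*

$$\frac{2\rho^{2\gamma}}{\tau}(E^+-E)\to\mathcal I.$$

*If $\gamma<1$, the turn lasts $(1+o(1))\,\mathcal J\rho^{1+\gamma}/\tau$ steps.*

*Proof.* By (8), $H=E+O(1)$ throughout the turn, so $r\ge c\rho$. If $\gamma<1$, then $H\sim(rN)^p/p$, and (5) yields

$$r\sim\rho/N(\theta),\qquad\Delta\theta\sim\tau\rho^{-1-\gamma}N(\theta)^2. \tag{9}$$

This gives the duration.

*Case $\gamma\ge1/2$.* On entering or leaving a sector, $|q|\asymp r$ and hence $V-H=O(\tau\rho^{-2\gamma})$. Lemma 2 and (7) imply

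$$E^+-E\le C\tau\rho^{-2\gamma}-c\tau\sum s^2\Delta\theta,$$

where the sum runs over the steps in the sectors.

Fix $\delta>0$, and consider angular distances $t\in[\delta,\varepsilon_0]$ from a critical ray. If $\gamma<1$, then $q\asymp\rho t$. If $\gamma=1$, choose a critical ray on which $m\le n/2$ neurons vanish; it exists because there are at least two critical lines. Near that ray $r^nt^m\asymp\rho^n$, so $q\asymp\rho t^{1-m/n}$.

In both cases $s^2\ge c\rho^{-2\gamma}/t$ for large $E$, with $c$ independent of $\delta$. The upper limit in question is thus at most $C-c\log(\varepsilon_0/\delta)$. Let $\delta\to0$.

*Case $\gamma<1/2$.* Use sectors of half-angle $\varepsilon\le\varepsilon_0$, and multiply all energy changes by $2\rho^{2\gamma}/\tau$.

Away from the critical rays, $\rho^{-p}H(\rho\,\cdot)$ converges locally in $C^2$ to $H_0=(rN)^p/p$. On the curve $rN=1$, its gradient is $g=Ne_\theta+N'Je_\theta$. Along the flow $\dot z=Jg$ we have $\dot\theta=N^2$ and

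$$\nabla^2H_0[\dot z,\dot z]=\det(g,\dot g)=N(N+N'')\,\dot\theta.$$

By Taylor's formula and (9), the contribution of an arc $[\theta_1,\theta_2]$ outside the sectors converges to

$$\int_{\theta_1}^{\theta_2}N(N+N'')=\int_{\theta_1}^{\theta_2}(N^2-N'^2)+\bigl[NN'\bigr]_{\theta_1}^{\theta_2}. \tag{10}$$

Within a sector $|s|\le C\langle q\rangle^{-\gamma}$, so

$$\sum s^2\Delta\theta\le C\rho^{-2\gamma}\varepsilon^{1-2\gamma}+C\rho^{-1}.$$

By Lemma 2, the normalized change of $V$ is $O(\varepsilon^{1-2\gamma})+o(1)$. The normalized change of $H-V$ tends to $[s_0b_0]_{t=-\varepsilon}^{t=\varepsilon}$, where the subscript denotes the quantities associated with $H_0$ on $rN=1$.

Collecting the boundary terms in (10), each sector leaves the term $[s_0b_0-NN']_{-\varepsilon}^{\varepsilon}$. From $g=s_0Je+\nabla G_0$ we obtain

$$N=b_0+O(|t|^{1-\gamma}),\qquad N'=s_0\cos t+\nabla G_0\cdot Je_\theta.$$

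Thus $NN'-s_0b_0$ is a continuous function plus $O(|t|^{1-2\gamma})$. Its increment across the sector tends to zero with $\varepsilon$. Letting first $E\to\infty$ and then $\varepsilon\to0$ proves the claim. $\square$

**Theorem 2 (Stability criterion).** *Let $A$ have rank two, let $0<\gamma\le1$, and let $\tau>0$ be arbitrary.*

1. *If $\mathcal I<0$, the network is stable.*
2. *If $\mathcal I>0$, every orbit with $\|Ax_0\|$ sufficiently large satisfies*

$$\|Ax_k\|_p\sim\Bigl((1+\gamma)\frac{\mathcal I}{\mathcal J}\,\tau^2k\Bigr)^{1/(2+2\gamma)}.$$

*Proof.* Suppose $\mathcal I<0$. By Lemma 3, there is $E_1$ such that a turn starting above $E_1$ loses at least $c\tau\rho^{-2\gamma}$. Some turn therefore starts below $E_1$. By (8), $H\le E_{\max}:=E_1+2C_0$ from then on.

Near the origin $H$ is strictly convex. Hence there is $E_{\min}>0$ such that $\Delta H>0$ on $\{0<H\le E_{\min}\}$. By compactness, no orbit remains in this set. By (5), the image of $\{E_{\min}\le H\le E_{\max}\}$ is a compact set that omits the origin. This gives the eventual lower bound. Note that $E_{\min}$ and $E_{\max}$ can be chosen independently of $\tau\le\tau_0$.

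Suppose $\mathcal I>0$. From a sufficiently high energy, each turn gains at least $c\tau\rho^{-2\gamma}$, so $\rho\to\infty$. Since $d\rho/dE=\rho^\gamma$, a turn increases $\rho^{2+2\gamma}$ by

$$(1+o(1))(1+\gamma)\tau\,\mathcal I\rho^{1+\gamma}.$$

This is $(1+o(1))(1+\gamma)\tau^2\mathcal I/\mathcal J$ times its duration. Sum over the turns, and use $\|Ax_k\|_p=rN\sim\rho$ within each turn. $\square$

### 4.2 The two thresholds

It remains to determine the sign of $\mathcal I$.

**Proposition 2.**

1. *If $0<\gamma<1/3$, then $\mathcal I>0$ for every network of rank two.*
2. *If $1/3<\gamma\le1$, then $\mathcal I<0$ for every two-neuron network.*
3. *If $0<\gamma<1/2$, then $\mathcal I>0$ for the ring $A_{ij}=\sin(\pi(i-j)/n)$ when $n$ is large.*

*Proof.* (1) Consider the bounded symmetric trilinear form on the Sobolev space $W^{1,2}(S^1)$ given by

$$T(f_1,f_2,f_3)=\int_0^{2\pi}\Bigl[f_1f_2f_3-\tfrac34\bigl(f_1f_2'f_3'+f_1'f_2f_3'+f_1'f_2'f_3\bigr)\Bigr].$$

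Extend functions to the plane homogeneously with degree $2/3$. If $f>0$ and $M=f^{3/2}$, then $T(f,f,f)=\int(M^2-M'^2)$. For smooth $f$, this is twice the signed area enclosed by the curve $\theta\mapsto\nabla M(e_\theta)$. Replacing $f$ by $f\circ B$, with $B$ an invertible linear map, multiplies this area by $|\det B|$. By density and polarization,

$$T(f_1\circ B,f_2\circ B,f_3\circ B)=|\det B|\,T(f_1,f_2,f_3). \tag{11}$$

Let $f_v(z)=|v\cdot z|^{2/3}$, which lies in $W^{1,2}(S^1)$. Linear maps act transitively on triples of distinct lines through the origin. By (11), $T(f_{v_1},f_{v_2},f_{v_3})$ has the same sign for all pairwise nonparallel triples. Its average over three independent uniform directions is a positive multiple of $T(1,1,1)=2\pi$. The sign is therefore positive.

We now use the classical embedding by stable laws [14]. Let $X_j$ be independent standard symmetric $p$-stable variables, and let $v=\sum_jX_j\ell_j$. Since $p>2/3$, the moment $\mathbb E\|v\|^{2/3}$ is finite and $\mathbb Ef_v=cN^{2/3}$ with $c>0$. The vector $v$ has a density, so three independent copies are almost surely pairwise nonparallel. Hence

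$$\mathcal I=c^{-3}\,\mathbb E\,T(f_{v_1},f_{v_2},f_{v_3})>0.$$

(2) Only $\gamma<1/2$ needs proof. After relabeling and scaling, $L$ is the identity. On $[0,\pi/4]$ write $N=\cos\theta\,P(\tan\theta)$, where $P(t)=(1+t^p)^{1/p}$. Then

$$N^2-N'^2=\frac{d}{d\theta}\bigl(P^2\sin\theta\cos\theta\bigr)-\frac{P'^2}{\cos^2\theta}.$$

By symmetry,

$$\mathcal I=8\cdot2^{2\gamma/p}\left[2-\int_0^1\Bigl(\frac{1+t^{-p}}2\Bigr)^{2\gamma/p}dt\right].$$

At $\gamma=1/3$ the integral is $\int_0^1(1+t^{-2/3})/2\,dt=2$.

The integrand increases strictly with $\gamma$ on $(0,1/2)$. To see this, put $a=-p\log t$ and $\psi(a)=\log\frac{1+e^a}2$. The derivative of its logarithm with respect to $\gamma$ is $2p^{-2}(\psi(a)-\gamma a\psi'(a))$. This is positive because $\psi(a)\ge a/2$ and $\psi'<1$.

(3) The ring has $\ell_j=e_{\pi j/n}$. Thus $N^p/n$ is obtained from $|\cos\theta|^p$ by keeping the Fourier modes divisible by $2n$. Since $p>1/2$, the function $|\cos\theta|^p$ lies in $W^{1,2}$. So $N^p/n$ converges in $W^{1,2}$, and uniformly, to a positive constant. Consequently $n^{-2/p}\mathcal I$ has a positive limit. $\square$

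**Corollary 1.** *Fix any $\tau>0$ and $\gamma\ge0$. All networks of rank two are stable if and only if $1/2\le\gamma\le1$. Every block-diagonal network is stable if $1/3<\gamma\le1$, and has unbounded orbits if $\gamma<1/3$ or $\gamma>1$.*

*Proof.* The case $\gamma=0$ is Theorem 1. For $0<\gamma\le1$, apply Theorem 2 and Proposition 2, block by block where needed.

For $\gamma>1$, consider one block, $y^+=y+hJ\sigma(y)$ with $h>0$, and start at $(-Q,2)$. While the second coordinate stays in $[1,2]$, the first is at most $-Q-chk$. The second then decreases in total by at most $h\sum_k(Q+chk)^{-\gamma}$, which is less than $1$ for large $Q$. It therefore stays in $[1,2]$ forever, and the orbit escapes linearly. $\square$

In particular, for $1/3<\gamma<1/2$, adding neurons to a ring destroys its stability.

### 4.3 An obstruction in rank four

The rank restriction in Corollary 1 cannot be removed. The construction uses the idea of the anti-integrable limit [15]: a strongly expanding subsystem can be made to jump between its equilibria at prescribed times.

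**Proposition 3.** *For every $0<\gamma\le1$ and $\tau>0$, some invertible skew-symmetric $4\times4$ matrix has an unbounded Euler orbit.*

*Proof.* Define $L$ by $y=L(w_1,w_2,q,v)=(w_1,w_2,q+w_1/4,v)$. Set $\tau A=L\operatorname{diag}(KJ,hJ)L^\top$, with $h\le1$ small and $K$ large. Writing $s=\sigma(q+w_1/4)$, the recursion is

$$w^+=w+KJ\,\Gamma(w,q),\qquad q^+=q-h\sigma(v),\qquad v^+=v+hs,$$

where $\Gamma=(\sigma(w_1)+s/4,\ \sigma(w_2))$.

*Two branches of equilibria.* We have $|\sigma|,|\sigma'|\le1$, $\sigma(1/2)\ge0.4$, and $\sigma'\ge0.48$ on $[-1/2,1/2]$. So for every $q$, the map $\Gamma(\cdot,q)$ has a uniformly nondegenerate zero $(\alpha(q),0)$, with $|\alpha|<1/2$ and $\alpha'$ bounded.

Let $a_*=\gamma^{-1/2}$ be the maximum point of $\sigma$. Choose $W>a_*$ with $\sigma(W)=\sigma(a_*)/4$, and put $q_0=a_*+W/4$. Then $(-W,0)$ is another zero at $q=q_0$. It is nondegenerate because $\sigma'(W)<0=\sigma'(a_*)$, so it continues to a branch $(\beta(q),0)$.

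Let $s_\alpha(q)$ and $s_\beta(q)$ be the values of $s$ on the two branches. Since $s_\beta(q_0)=\max\sigma>s_\alpha(q_0)>0$, there are $d,\kappa>0$ such that

$$s_\beta\ge s_\alpha+2\kappa>2\kappa\quad\text{on }Q=[q_0-2d,q_0+2d]\subset(0,\infty).$$

*Selecting a branch.* Let $B$ be a closed disc about $0$ containing the unit neighborhoods of both branches. Fix a small $\eta$, then $\lambda\ll\eta$, and then a large $K$. Consider a $\lambda$-Lipschitz graph $(q,v)=\zeta(w)$ over $B$, and write $\zeta(0)=(\bar q,\bar v)$. Let $\bar w$ be the zero at $\bar q$ on either available branch.

On the $\eta$-disc about $\bar w$, the map $w\mapsto w^+/K$ is a uniformly invertible linear map plus a perturbation with Lipschitz constant $O(\eta+\lambda+1/K)$. Its value at $\bar w$ is $O(\lambda+1/K)$. By the Lipschitz inverse function theorem, $w\mapsto w^+$ has an inverse branch from $B$ into this disc, with Lipschitz constant $O(1/K)$. The image of this part of the graph thus contains a new $\lambda$-Lipschitz graph over $B$.

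Start with a constant graph with $q$ very large and $v=0$. At each step select $\beta$ if $|\bar q-q_0|\le d$ and $\bar v>0$, and otherwise select $\alpha$. The surviving initial states form nested nonempty compact sets. We obtain an orbit on which $w_1$ is always within $2\eta$ of the selected branch. While $r=\|(q,v)\|$ is large, $\beta$ is selected only if $q\in Q$ and $v>0$. It is always selected if $|q-q_0|\le d/2$ and $v>0$.

*The energy gain.* The function $E=\Phi(v)+\int_0^qs_\alpha$ is coercive, and

$$\Delta E=h\sigma(v)(s-s_\alpha)+O(h)\bigl(\langle q\rangle^{-1-\gamma}|\Delta q|+\langle v\rangle^{-1-\gamma}|\Delta v|\bigr). \tag{12}$$

On $\alpha$-steps the first term is $O(\eta)\langle q\rangle^{-1-\gamma}|\Delta q|$. On $\beta$-steps it lies between $\kappa|\Delta q|$ and $2|\Delta q|$.

For large $r$ we have $qs+v\sigma(v)\asymp r^{1-\gamma}$. As in (6), the angle of $(q,v)$ then satisfies $\Delta\theta\asymp hr^{-1-\gamma}$.

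The bracket in (12) has a bounded sum over one turn. Indeed, $q$ has a bounded number of monotone stretches, and so does $v$ in the region $|v|\le|q|$. In the remaining region, $\langle v\rangle^{-1-\gamma}|\Delta v|\le C\Delta\theta$.

Thus $E$ varies boundedly during a turn. It follows that $r$ stays large and the turn is completed. A complete turn crosses $[q_0-d/2,q_0+d/2]$ with $v>0$, and so gains at least

$$\kappa(d-2h)-C(\eta+h),$$

with $C$ independent of $\eta$, $h$ and $K$. This is positive for small $\eta$ and $h$. Hence $E\to\infty$. $\square$

## 5 Stable Limit Cycles

For smooth $\sigma$, the field $\sigma(Ax)$ has zero divergence because $A_{ii}=0$. The closed orbits of the continuous model therefore cannot attract a neighborhood. The Euler network behaves differently. We use the following invariant manifold theorem [12, Theorem XII.3.1].

**Theorem 3.** *Let $Y$ be a compact interval, and let $(\vartheta,I)\mapsto(\vartheta+f(\vartheta,I),g(\vartheta,I))$ map $\mathbb R\times Y$ into itself. Denote the Lipschitz constants of $f$ and $g$ in the two variables by $f_\vartheta,f_I,g_\vartheta,g_I$. If*

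$$f_\vartheta+g_I+2\sqrt{f_Ig_\vartheta}<1,$$

*then there is an invariant Lipschitz graph over $\mathbb R$ that attracts all orbits at a uniform exponential rate.*

When $f$ and $g$ are periodic in $\vartheta$, attraction makes this graph unique and hence periodic.

**Theorem 4.** *Let $\sigma(a)=a/(1+a^2)$ and $A=\omega J$. If $h=\tau|\omega|>0$ is sufficiently small, the Euler network has a closed invariant curve that attracts every nonstationary orbit exponentially. As $h\to0$, its image in the $y$-plane converges to a fixed level set $\{H=E_\circ\}$.*

*Proof.* After relabeling, the map is $y^+=y+hJ\sigma(y)$. By the proof of Theorem 2, for small $h$ every nonzero orbit eventually remains in a compact annulus that does not depend on $h$.

Choose smooth coordinates $(E,\vartheta)$ on the punctured plane, with $E=H$, in which the continuous flow is $\dot E=0$, $\dot\vartheta=\Omega(E)>0$. On any compact annulus,

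$$\Delta E=\frac{h^2}2(u_1\dot u_2-u_2\dot u_1)+O(h^3),\qquad\Delta\vartheta=h\Omega(E)+O(h^2),$$

where dots denote derivatives along that flow.

Replacing either coordinate by itself plus $h^{m-1}\chi(E,\vartheta)$ adds $h^m\Omega\,\partial_\vartheta\chi+O(h^{m+1})$ to its increment. We can thus remove the oscillating terms of order $h^m$, first for the energy and then for the angle. Doing so for $m=2,3$ gives coordinates $I=E+O(h)$ and $\vartheta$ in which

$$I^+=I+h^2M_h(I)+O(h^4),\qquad\vartheta^+=\vartheta+h\Omega_h(I)+O(h^4). \tag{13}$$

These estimates hold in $C^1$, as do $\Omega_h=\Omega+O(h)$ and $M_h=M+O(h)$, where

$$M(E)=\frac{\Omega(E)}{2\pi}\oint_{H=E}u_1\,du_2.$$

For $a\ge0$ we have $\sigma(a)=F(\Phi(a))$, with $F(t)=e^{-t}\sqrt{1-e^{-2t}}$. Adding the four quadrants gives

$$\oint_{H=E}u_1\,du_2=4\int_0^EF(E-t)F'(t)\,dt=4(F*F)'(E).$$

On any interval $(0,\bar E]$ we have $(\log F)''=-1/(2\sinh^2t)\le-\kappa$ for some $\kappa>0$. Since $t^2+(E-t)^2=2(t-E/2)^2+E^2/2$, the function

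$$e^{\kappa E^2/4}F(t)F(E-t)$$

is jointly log-concave on $0<t<E<\bar E$. Marginals of log-concave functions are log-concave [16], so $(\log(F*F))''<0$. Moreover $F*F$ tends to zero at $0$ and at infinity. It therefore has a single critical point $E_\circ$, which is a nondegenerate maximum.

Thus $M>0$ below $E_\circ$, $M<0$ above $E_\circ$, and $M'(E_\circ)<0$. Let $Y$ be any small interval centered at $E_\circ$. For small $h$, (13) drives every nonzero orbit into the strip $I\in Y$ and maps this strip into itself. There,

$$f_\vartheta=O(h^4),\quad f_I=O(h),\quad g_\vartheta=O(h^4),\quad g_I\le1-ch^2.$$

Theorem 3 applies. Since $Y$ is arbitrarily small, the curve converges to $\{H=E_\circ\}$. $\square$

## 6 Conclusions

A tanh-like activation reduces the exponential instability of the linear Euler network to square-root growth at best. Neither width nor coupling can improve this exponent. Within the hypotheses of [1], a decaying activation can remove the growth altogether. The threshold decay exponent is $1/3$ for block-diagonal networks and $1/2$ for the class of all rank-two networks, independently of the step size. With $a/(1+a^2)$ and small steps, the integration error itself selects the amplitude of the oscillation.

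Two cases remain undecided. For block-diagonal networks at $\gamma=1/3$, the leading drift $\mathcal I$ vanishes. In higher rank, Proposition 3 uses a large value of $\tau\|A\|$ and a specially chosen initial state, so it leaves open whether decaying activations stabilize typical orbits at small steps.
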